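# Tight Limits on Characterizing SGD Stability Using Hessian Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear stability of Stochastic Gradient Descent (SGD) at an interpolating minimum depends on how the $n$ per-sample Hessians are arranged relative to one another. Dexter et al. (2024) summarize this arrangement by a coherence matrix of pairwise inner products. We determine how accurate any stability condition built on such information can be. For batch size $B$, we construct two six-dimensional least squares problems with the same Hessian and the same coherence matrix whose largest stable learning rates differ by a factor of order $\sqrt{n/B}$. If all interactions among $k$ samples are known, the worst-case factor for least squares is

$$\Theta\left(1+\sqrt{\frac{n}{k^2(B+k)}}\right).$$

Hence interactions of order $\min\{n^{1/3},\sqrt{n/B}\}$ are necessary and sufficient to locate the stability threshold within a constant factor. The upper bound comes from a new filtered coherence measure, and both bounds extend to Hessians of higher rank. For unrestricted rank and $k,B=o(n)$, the factor is $(\frac12+o(1))\sqrt{n/(B+1)}$, which is already achieved by a condition that uses no interactions.

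## 1 Introduction

An overparameterized model has many minima that fit its training data, and SGD with a fixed learning rate is repelled by some of them. Linear stability analysis asks which ones. For gradient descent, one number gives the answer: the learning rate must not exceed $2/\lambda_1(H)$, where $\lambda_1(H)$ is the top eigenvalue of the Hessian. For SGD, the answer also depends on the per-sample Hessians $H_1,\dots,H_n$. An exact mean-square threshold is known (Mulayoff & Michaeli, 2024), but it is an eigenvalue of a $d^2\times d^2$ problem that couples all the samples.

Dexter et al. (2024) propose a more interpretable description. They form the coherence matrix $S_{ij}=\sqrt{\operatorname{tr}(H_iH_j)}$ and derive a divergence condition from its top eigenvalue. They prove a form of optimality when $n/B$ is bounded, and they leave room for improvement when $B\ll n$. One could seek an improvement by using all of $S$, or by adding triple products $\operatorname{tr}(H_iH_jH_l)$ and longer ones. In this paper, we find how far this whole approach can go.

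**Contributions:**

- We construct least squares problems that have the same Hessian, agree up to rotation on every set of $k$ samples, and have very different stability thresholds (Theorem 3). This bounds the accuracy of every condition based on $k$-wise geometry, whether it certifies divergence or convergence.
- We define a filtered coherence measure that gives necessary and sufficient stability conditions of matching accuracy (Theorem 2). For least squares, the two bounds agree up to universal constants for all $n$, $B$ and $k$ (Theorem 1).
- For Hessians of rank $r$, we show that the order $k$ is effectively reduced to $k/\log_2(2r)$. The bounds match when $k\le B\sqrt r$, and they are always within a factor $O(\log^{3/2}(2r))$.
- For unrestricted rank, we find the leading constant of the optimal accuracy (Theorem 4). It is the same for all $k=o(n)$.

**Related Work:** Mean-square linear stability of SGD was studied by Wu et al. (2018) and Ma & Ying (2021) before its threshold was put in closed form. Chang & Khanna (2025; 2026) extend the coherence measure to sharpness-aware minimization and to unlearning. Andreyev & Beneventano (2025) show by example that full-batch quantities do not determine stability. Section 3.3.1 compares our results with the closest of these works.

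We also use ideas from other areas. Traces of products of rank-one matrices are called Bargmann invariants, and Chien & Waldron (2016) explain how cycles govern the information they contain. Long cycles give lower bounds for spectrum estimation from moments (Jin et al., 2023). Our higher-rank examples use bounded indistinguishability (Linial & Nisan, 1990; Bogdanov et al., 2016). Our filters use the treatment of outlying eigenvalues from the analysis of conjugate gradients (Axelsson & Lindskog, 1986), combined with a trace bound as in Spielman & Woo (2009).

## 2 Problem Formulation

An *instance* is a tuple $\mathbf H=(H_1,\dots,H_n)$ of $n\ge2$ positive semidefinite (PSD) $d\times d$ matrices, not all zero. Its *rank* is $\max_i\operatorname{rank}H_i$. Rank one is least squares, where $H_i=x_ix_i^T$. A model with $r$ outputs has Gauss–Newton matrices of rank at most $r$. For a batch size $B\in[n]$, we write

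$$A_i=\frac{H_i}{n},\qquad H=\sum_{i=1}^n A_i,\qquad q=\frac nB-1 .$$

**Definition 1. Linearized SGD Dynamics** (Dexter et al., 2024)**:** For a learning rate $\eta>0$, let $w_t=\hat J_tw_{t-1}$, where $\hat J_t=I-\frac\eta B\sum_{i\in\mathcal S_t}H_i$. Each index belongs to each batch $\mathcal S_t$ independently with probability $B/n$.

Every $H_i$ vanishes on $\ker H$, so we may restrict to the range of $H$ and assume $H\succ0$. Define

$$\Phi(\mathbf H)=\max_{X=X^T\ne0}\frac{\operatorname{tr}(XHXH)+q\sum_i\operatorname{tr}(XA_iXA_i)}{\operatorname{tr}(XHX)}.\tag{1}$$

The stability threshold is $2/\Phi$. That is, $\mathbb E\|\hat J_t\cdots\hat J_1\|_F^2$ tends to zero if $\eta<2/\Phi$ and to infinity if $\eta>2/\Phi$. This is the formula of Mulayoff & Michaeli (2024), adapted to Bernoulli sampling. We recall the argument in Appendix A.1.

Next, we specify what a condition based on $k$-wise geometry may use.

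**Definition 2. Equivalence of Order $k$:** Instances $\mathbf H$ and $\mathbf H'$ are *$k$-equivalent* if

1. $H=H'$;
2. $H_i$ and $H_i'$ have the same eigenvalues for every $i$;
3. $\operatorname{tr}(H_{i_1}\cdots H_{i_j})=\operatorname{tr}(H'_{i_1}\cdots H'_{i_j})$ for all $j\le k$ and all indices $i_1,\dots,i_j$.

They are *strongly $k$-equivalent* if $H=H'$ and, for every $I\subseteq[n]$ with $|I|\le k$, there is an orthogonal $U_I$ such that $H_i'=U_IH_iU_I^T$ for all $i\in I$. A quantity has *order $k$* if it takes equal values on $k$-equivalent instances.

Strong $k$-equivalence implies $k$-equivalence. Every function of $H$, $S$ and the individual spectra has order two.

**Definition 3. Ambiguity:** $R_k(n,B,r)$ is the supremum of $\Phi(\mathbf H')/\Phi(\mathbf H)$ over $k$-equivalent instances of rank at most $r$, in any dimension. $R_k^*(n,B,r)$ is the same supremum over strongly $k$-equivalent instances.

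Clearly $1\le R_k^*\le R_k$. To interpret $R_k$, suppose a theorem guarantees divergence whenever $\eta>\hat\eta(\mathbf H)$, where $\hat\eta$ has order $k$. For an equivalent pair, $\hat\eta(\mathbf H')=\hat\eta(\mathbf H)\ge2/\Phi(\mathbf H)$. The theorem therefore overestimates the threshold of $\mathbf H'$ by at least the factor $\Phi(\mathbf H')/\Phi(\mathbf H)$. Likewise, a convergence guarantee underestimates the threshold of $\mathbf H$ by at least this factor.

## 3 How Much Hessian Geometry Determines Stability

Our main result determines the ambiguity. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

**Theorem 1.** *Let $n,k\ge2$, $B\in[n]$ and $r\ge1$. Set*

$$m=\max\left\{1,\frac{k}{\log_2(2r)}\right\},\qquad \Gamma=1+\sqrt{\frac{n}{m^2(B+m/r)}} .$$

*Then*

$$\frac{\Gamma}{\log_2^{3/2}(2r)}\lesssim R_k(n,B,r)\lesssim\Gamma ,$$

*and $R_k(n,B,r)\asymp\Gamma$ whenever $k\le B\sqrt r$. For least squares, with no restriction on $k$,*

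$$R_k(n,B,1)\asymp R_k^*(n,B,1)\asymp1+\sqrt{\frac{n}{k^2(B+k)}} .$$

All proofs are in Appendix A. We first describe the measure that attains the upper bound, and then show that it cannot be improved.

### 3.1 Filtered Coherence Measure

Two one-dimensional settings show what a measure must detect. In both, one sample is large, with $A_1=M$.

**Unsupported sample:** If all other samples vanish, then $\Phi=(1+q)M$.

**Supported sample:** If the other samples are equal and sum to $M\sqrt q$, then $\Phi\asymp M\sqrt q$ for $q\ge1$. The other samples contract the error between successive draws of the first one.

In higher dimension, the question is whether a large sample overlaps a direction in which the other samples supply almost no curvature. The inner product $\operatorname{tr}(A_1H)$ only records an average curvature over the range of $A_1$. We therefore measure coherence separately at each curvature scale.

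For an integer $j\ge1$, let $T_j$ be the Chebyshev polynomial of degree $j$, and set

$$\beta_j=\min\left\{\lambda_1(H),\frac{\operatorname{tr}H}{j}\right\},\qquad\tau_j=\frac{\beta_j}{j^2},$$

$$f_j(x)=\frac{\beta_j\big(1-T_j(1-2x/\beta_j)\big)}{2j^2x}\prod_{i:\,\lambda_i(H)>\beta_j}\left(1-\frac{x}{\lambda_i(H)}\right).$$

The polynomial $f_j$ keeps eigenvalues well below $\tau_j$ and suppresses those well above it.

**Definition 4. Filtered Coherence Measure:** Let $\mathbf H$ have rank at most $r$, let $a=\lceil\log_2(2r)\rceil$, and let $p$ be a power of two. Define linear maps on symmetric matrices by

$$\mathcal NX=\sum_{i=1}^nA_iXA_i,\qquad\mathcal WX=\sum_{j\in\{1,2,4,\dots,p\}}\frac{f_j(H)^2\,X\,f_j(H)^2}{\tau_j}.$$

The filtered coherence matrix $K\in\mathbb R^{n\times n}$ and the filtered coherence $\mu$ are

$$K_{il}=\operatorname{tr}\big(A_i\,\mathcal W(\mathcal N\mathcal W)^{a-1}A_l\big),\qquad\mu=\lambda_1(K)^{1/a}.$$

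For least squares, $K_{il}=n^{-2}\sum_j\tau_j^{-1}(x_i^Tf_j(H)^2x_l)^2$. Since $f_1=1$, the choice $p=1$ then gives a multiple of the entrywise square of $S$.

### 3.2 Two-Sided Stability Condition

**Theorem 2.** *In the setting of Definition 4, the quantity*

$$\hat\Phi=\max\left\{\lambda_1(H),\ \frac{\operatorname{tr}H}{rB},\ \frac{q\mu}{6}\right\}$$

*has order $8ap$. For a universal constant $C$,*

$$\hat\Phi\le\Phi\le C\left(1+\sqrt{\frac{n}{p^2(B+p/r)}}\right)\hat\Phi .$$

The left inequality certifies divergence for $\eta>2/\hat\Phi$, and the right inequality gives a convergence condition. Neither depends on the dimension or on the condition number of $H$. We have not optimized $C$.

### 3.3 Optimality of Theorem 2

**Theorem 3.** *With the notation of Theorem 1:*

*(i) Instances of dimension $2k+2$ give*

$$R_k^*(n,B,1)\ge\frac1{58}\sqrt{\frac{n}{k^2(B+k+1)}} .$$

*(ii) For every $r$,*

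$$R_k^*(n,B,r)\gtrsim\sqrt{\frac{n}{m^2(B+k)}} .$$

*(iii) For every $r$,*

$$R_k(n,B,r)\gtrsim\max\left\{\sqrt{\frac{n}{m^2(B+k/\sqrt r)}},\ \sqrt{\frac{n}{k^2(B+k/r)}}\right\}.$$

When the rank is unrestricted, we can also identify the leading constant.

**Theorem 4.** *(i) The quantity $\Psi=\lambda_1(H)+\left(\frac1B-\frac1n\right)\max_i\lambda_1(H_i)$ has order one and satisfies*

$$\Phi\le\Psi\le\left(\frac12\sqrt{\frac n{B+1}}+\frac32\right)\Phi .$$

*(ii) If $n\to\infty$ with $B=o(n)$ and $1\le k=o(n)$, then both $R_k(n,B,\infty)$ and $R_k^*(n,B,\infty)$ equal*

$$\left(\frac12+o(1)\right)\sqrt{\frac n{B+1}} .$$

*The lower bound holds already for diagonal Hessians.*

Thus, in the worst case, the full Hessian together with the exact geometry of every $o(n)$ samples is asymptotically no more informative than the two eigenvalues appearing in $\Psi$.

#### 3.3.1 Comparison to prior work

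Appendix B restates the relevant results. The optimality theorem of Dexter et al. (2024) concerns conditions that use only $\lambda_1(H)$ and their scalar coherence $\sigma$, and it is tight when $\sigma$ and $n/B$ are bounded. Theorem 1 covers every function of the entire matrix $S$, for every batch size. With $k=2$, it shows that pairwise geometry determines the threshold within a constant factor if and only if $n/B$ is bounded.

The same limitation applies to the Frobenius-norm condition of Mulayoff & Michaeli (2024), which has order two. The sums $\sum\|H_{i_k}\cdots H_{i_1}\|_F^2$ in the main lemma of Dexter et al. have order $2k$, so our bounds also limit what a truncation of that lemma can certify.

Sufficient conditions of the form $\eta\lesssim1/\Psi$ are well known (Ma et al., 2018). The new content of Theorem 4 is the accuracy of this condition and its optimality at every order $k=o(n)$.

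Our lower bounds concern information rather than computation. They do not cover conditions that use other global matrices, such as $\sum_iH_i^2$ in Wu et al. (2018), or formula (1) itself.

## 4 Hiding an Unsupported Direction

The Laplacian of a cycle has a kernel. Reversing one sign on one edge removes that kernel, but the change is invisible until every edge has been inspected. We place a large sample on such a cycle. In higher rank, we use many cycles and choose their signs so that several of them must be inspected completely.

Call two sets $Y,Y'\subseteq\{0,1\}^N$ of equal size $b$ an *$s$-matched pair* if:

- their projections onto any set of fewer than $s$ coordinates agree as multisets;
- $0\in Y'$;
- every $y\in Y$ has Hamming weight $|y|\ge N/10$.

For example, $Y=\{1\}$ and $Y'=\{0\}$ form a $1$-matched pair. Given $\ell\ge1$, call $(c,j)\in[N]\times\{0,\dots,\ell\}$ an *edge*. The $\ell+1$ edges with the same $c$ form a *cycle*.

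**Lemma 1.** *Fix an $s$-matched pair of size $b$. Partition the edges into $g$ groups of at most $\rho$ edges, none of which contains a whole cycle. Suppose $n\ge4(B+g)$. Then there are instances $\mathbf H,\mathbf H'$ of dimension $2b(N\ell+1)$ and rank at most $b\rho$ such that:*

*(i) They are $k$-equivalent for every $k<s(\ell+1)$. If $\rho=1$, they are strongly $k$-equivalent.*

*(ii) $\Phi(\mathbf H)\le29(B+g)/B$, while $\Phi(\mathbf H')\ge\Phi_0:=\sqrt{n(B+g)}/(2\ell B)$.*

*(iii) For $\mathbf H'$ and every $\eta>2/\Phi_0$, we have $\mathbb E\|\hat J_t\cdots\hat J_1\|_2\to\infty$.*

Mean-square convergence implies convergence of the first moment. By part (iii), the separations in Theorem 3 therefore also hold for first-moment stability, the notion in which Dexter et al. state their main theorem.

It remains to explain how the two instances can have the same Hessian. Each contains both a supported block and an unsupported block, and the same extra curvature is added to both blocks. In one block a single sample carries this curvature, and in the other it is shared by many samples. The instances differ in which block receives the single sample.

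## 5 An Explicit Example

We illustrate the case $k=2$, $r=1$ and $B=1$. In $\mathbb R^3$, let

$$\varphi_0=e_1-\frac{e_0}{\sqrt2},\qquad\varphi_1=e_2-e_1,\qquad\varphi_\pm=\pm\frac{e_0}{\sqrt2}-e_2 .$$

Work in $\mathbb R^3\oplus\mathbb R^3$ with $n_0=10^5$, $n=7n_0+1$ and $M=0.004$. Use $\varphi_0,\varphi_1,\varphi_-$ in the first block and $\varphi_0,\varphi_1,\varphi_+$ in the second. The instance $\mathbf H$ consists of:

- one sample with $A_1=Me_0e_0^T$ in the first block;
- $n_0$ samples with $A_i=Me_0e_0^T/n_0$ in the second block;
- $n_0$ samples with $A_i=\varphi\varphi^T/n_0$ for each of the six vectors $\varphi$.

To obtain $\mathbf H'$, exchange $\varphi_+$ with $\varphi_-$, and then swap the two blocks. The Hessian is unchanged. So are the absolute values of all inner products between samples, and hence $S$.

Since $\varphi_0+\varphi_1+\varphi_-=-\sqrt2e_0$, the first block of $H$ dominates $\frac23e_0e_0^T$. The estimates in the proof of Lemma 1 then give

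$$\Phi(\mathbf H)\le4+M+q\left(\frac2{n_0}+\frac32M^2\right)<35,\qquad\Phi(\mathbf H')\ge\frac{nM}2>1400 .$$

Every learning rate in $[0.0015,\,0.057]$ is therefore stable for $\mathbf H$ and unstable for $\mathbf H'$.

## 6 Conclusion

We have determined how accurately $k$-wise Hessian geometry can predict the stability threshold of SGD for least squares, and we have given a coherence measure that attains this accuracy. Several questions remain:

- For growing rank and $k>B\sqrt r$, our bounds leave a gap of at most $O(\log^{3/2}(2r))$, which we have not closed.
- Our examples contain a sample much larger than the others. Some imbalance is necessary for least squares: if all norms are comparable, inequality (3) below gives $\Psi\lesssim\Phi$. The optimal dependence on this imbalance is open.
- The diagonal examples of Theorem 4 also separate almost sure convergence from almost sure divergence. We have not proved this for the rank-one examples.

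## References

A. Andreyev and P. Beneventano. Edge of stochastic stability: Revisiting the edge of stability for SGD. arXiv:2412.20553, 2025.

O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48, 1986.

A. Berman and R. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

W.-K. Chang and R. Khanna. A unified stability analysis of SAM vs SGD: Role of data coherence and emergence of simplicity bias. In *NeurIPS*, 2025.

W.-K. Chang and R. Khanna. Why some models resist unlearning: A linear stability perspective. arXiv:2602.02986, 2026.

T.-Y. Chien and S. Waldron. A characterization of projective unitary equivalence of finite frames and applications. *SIAM Journal on Discrete Mathematics*, 30, 2016. arXiv:1312.5393.

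G. Dexter, B. Ocejo, S. Keerthi, A. Gupta, A. Acharya, and R. Khanna. A precise characterization of SGD stability using loss surface geometry. In *ICLR*, 2024. arXiv:2401.12332.

Y. Jin, C. Musco, A. Sidford, and A. V. Singh. Moments, random walks, and limits for spectrum approximation. In *COLT*, 2023.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

C. Ma and L. Ying. On linear stability of SGD and input-smoothness of neural networks. In *NeurIPS*, 2021.

S. Ma, R. Bassily, and M. Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. In *ICML*, 2018.

R. Mulayoff and T. Michaeli. Exact mean square linear stability analysis for SGD. In *COLT*, 2024. arXiv:2306.07850.

D. Spielman and J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv preprint, 2009.

L. Wu, C. Ma, and W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. In *NeurIPS*, 2018.

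## Appendix A: Proofs

### A.1 Proof preliminaries

**Notation:** We write $\lambda=\lambda_1(H)$ and equip symmetric matrices with the inner product $\langle X,Z\rangle=\operatorname{tr}(XZ)$. Let $\mathcal DX=(HX+XH)/2$, and write

$$\mathcal D[X]=\langle X,\mathcal DX\rangle=\operatorname{tr}(XHX),\qquad\mathcal N[X]=\langle X,\mathcal NX\rangle=\sum_i\|A_i^{1/2}XA_i^{1/2}\|_F^2 .$$

For $\tau\ge0$, define

$$\kappa_\tau=\max_{X\ne0}\frac{\mathcal N[X]}{\mathcal D[X]+\tau\|X\|_F^2},\qquad\kappa=\kappa_0 .$$

**Fact 1. Perron–Frobenius Theorem for Cones** (Berman & Plemmons, 1994, Chapter 1)**:** If a linear map on symmetric matrices preserves the PSD cone, then its spectral radius is an eigenvalue with a nonzero PSD eigenvector.

**The stability threshold:** Independence of the sampling indicators gives

$$\mathcal TX:=\mathbb E[\hat JX\hat J]=X-2\eta\mathcal DX+\eta^2(HXH+q\mathcal NX).$$

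The map $\mathcal T$ is self-adjoint and preserves the PSD cone. By (1), its top eigenvalue is below one if $\eta\Phi<2$ and above one if $\eta\Phi>2$. By Fact 1, this eigenvalue is the spectral radius and has an eigenvector $0\preceq X\preceq I$. The claim after (1) now follows from $\mathbb E\|\hat J_t\cdots\hat J_1\|_F^2=\operatorname{tr}\mathcal T^t(I)$.

**Basic inequalities:** For PSD $A,A'$ and symmetric $X$, we have $\operatorname{tr}(XAXA')\le\|A'\|_2\operatorname{tr}(XAX)$. Testing (1) with $X=vv^T$, where $v$ is a top eigenvector of $H$, shows that $\Phi\ge\lambda$. Hence

$$\max\{\lambda,q\kappa\}\le\Phi\le\lambda+q\kappa,\qquad\kappa\le\max_i\|A_i\|_2 .\tag{2}$$

Testing with $X=I$ gives

$$\Phi\operatorname{tr}H\ge(1+q)\sum_i\operatorname{tr}A_i^2\ge\frac{n}{rB}\sum_i(\operatorname{tr}A_i)^2\ge\frac{(\operatorname{tr}H)^2}{rB},$$

and therefore

$$\Phi\ge\frac{\operatorname{tr}H}{rB}.\tag{3}$$

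Finally, for any unit vector $v$, testing with $X=vv^T$ gives

$$\Phi\ge h+\frac qh\sum_i(v^TA_iv)^2,\qquad\text{where }h=v^THv .\tag{4}$$

**Lemma 2.** *The polynomial $f_j$ has degree at most $2(j-1)$. Every eigenvalue $x$ of $H$ satisfies*

$$\max\{0,1-x/\tau_j\}\le f_j(x)\le\min\{1,\tau_j/x\}.$$

*Proof.* At most $j-1$ eigenvalues exceed $\beta_j$, and the first factor of $f_j$ has degree $j-1$. This gives the degree bound. If $x>\beta_j\ge\tau_j$, then $f_j(x)=0$ and the inequalities hold.

Otherwise, write $x=\beta_j\sin^2\theta$. The first factor is the Fejér kernel

$$F=\frac{\sin^2(j\theta)}{j^2\sin^2\theta}=\sum_{|l|<j}\frac{j-|l|}{j^2}\cos(2l\theta).$$

Thus $0\le F\le\min\{1,\tau_j/x\}$. Since $\cos(2l\theta)\ge1-2l^2\sin^2\theta$, we also have $F\ge1-\frac{j^2-1}{3}\cdot\frac{x}{\beta_j}$.

The remaining product lies in $[0,1]$ and is at least $1-(j-1)x/\beta_j$. The lower bound follows because $\frac{j^2-1}3+j-1\le j^2$. ∎

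**Lemma 3.** *For every $\tau>0$, we have $\kappa\le16\kappa_\tau+8\sqrt{2\tau\kappa_\tau}$.*

*Proof.* Note that $\langle X,\mathcal NZ\rangle\ge0$ for PSD $X$ and $Z$. It follows that $\mathcal N[\cdot]$ is monotone on the PSD cone. Splitting $X$ into its positive and negative parts also gives $\mathcal N[X]\le\mathcal N[\,|X|\,]$. Since $\mathcal D[X]=\mathcal D[\,|X|\,]$, it suffices to consider $X\succeq0$.

Let $P$ be the spectral projection of $H$ onto eigenvalues at most $\tau$. Set $Q=I-P$, $X_P=PXP$ and $X_Q=QXQ$. Then

$$2(X_P+X_Q)-X=(P-Q)X(P-Q)\succeq0,$$

so $\mathcal N[X]\le8\mathcal N[X_P]+8\mathcal N[X_Q]$.

Since $\tau\|X_Q\|_F^2\le\mathcal D[X_Q]$, we have $\mathcal N[X_Q]\le2\kappa_\tau\mathcal D[X_Q]$.

For a unit vector $v$ in the range of $P$,

$$(v^TA_iv)^2\le\mathcal N[vv^T]\le\kappa_\tau(v^THv+\tau)\le2\tau\kappa_\tau .$$

Hence $\|PA_iP\|_2\le\sqrt{2\tau\kappa_\tau}$ for every $i$, which gives $\mathcal N[X_P]\le\sqrt{2\tau\kappa_\tau}\,\mathcal D[X_P]$. Finally, $\mathcal D[X_P]+\mathcal D[X_Q]\le\mathcal D[X]$, as one sees in an eigenbasis of $H$. ∎

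**Lemma 4.** *For every $s\ge1$, there is an $s$-matched pair with $N\le10s$ and $b\le32^{s-1}$.*

*Proof.* The case $s=1$ was given in Section 4. For $s\ge2$, we use the Gilbert–Varshamov argument. Put $N=10(s-1)$. The entropy bound gives

$$V:=\sum_{i\le s-1}\binom Ni\le2^{0.47N}<2^{N/2}.$$

We can therefore choose $N$ columns in $\mathbb F_2^{N/2}$ greedily, so that none is a sum of fewer than $s-1$ earlier columns (including the empty sum). Any $s-1$ columns are then linearly independent.

Let $Y'$ be the row space of the resulting matrix, so that $b=|Y'|\le2^{N/2}=32^{s-1}$. The projection of $Y'$ onto any $s-1$ coordinates is uniform, and the same holds for each coset of $Y'$. Since $bV<2^N$, some point $z$ has distance more than $s-1=N/10$ from $Y'$. Take $Y=z+Y'$. ∎

### A.2 Proofs

**Proof of Theorem 1**

Let $a=\lceil\log_2(2r)\rceil\le2\log_2(2r)$. Suppose first that $k\ge8a$, and let $p$ be the largest power of two with $8ap\le k$. Then $p\ge m/32$. By Theorem 2, $k$-equivalent instances have the same $\hat\Phi$, so

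$$\Phi(\mathbf H')\lesssim\Gamma\hat\Phi\le\Gamma\,\Phi(\mathbf H).$$

If $k<8a$, then $m<16$. The same argument with $\Psi$ and Theorem 4(i) gives $R_k\lesssim1+\sqrt{n/B}\lesssim\Gamma$.

For the lower bounds, combine $R_k\ge R_k^*\ge1$ with Theorem 3. Part (i) handles $r=1$, where $m=k$. The first bound of part (iii) handles $k\le B\sqrt r$. The second bound of part (iii) gives the general estimate, because $k\le m\log_2(2r)$. ∎

**Proof of Theorem 2**

*Step 1: Order.* Each entry of $K$ is a linear combination of traces of products with $2a$ factors $A_i$ and $2a$ factors $f_j(H)^2$. Expand the latter using $H=\sum_iA_i$. By Lemma 2, each resulting product has length at most $2a+2a\cdot4(p-1)\le8ap$. All coefficients depend only on $H$. Hence $\hat\Phi$ has order $8ap$.

*Step 2: The map $\mathcal W$ approximates $\mathcal D^{-1}$.* Put $\tau=\tau_p$ and work in an eigenbasis of $H$. Consider a matrix entry corresponding to eigenvalues $x$ and $y$. The map $\mathcal D$ multiplies it by $h=(x+y)/2$, and $\mathcal W$ multiplies it by

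$$w=\sum_{j\in\{1,2,4,\dots,p\}}\frac{f_j(x)^2f_j(y)^2}{\tau_j}.$$

Let $z=\max\{x,y\}$, so that $h\le z\le2h$. Note that $\tau_1=\lambda$ and $\tau_j/8\le\tau_{2j}\le\tau_j/4$. Lemma 2 and two geometric sums give

$$w\le\sum_{\tau_j\ge z}\frac1{\tau_j}+\sum_{\tau_j<z}\frac{\tau_j}{z^2}\le\frac8{3z}\le\frac3h .$$

We next bound $w$ from below. If $2z>\lambda$, the term $j=1$ gives $w\ge1/\lambda\ge1/(4h)$. Otherwise, take the largest $j$ in the sum with $\tau_j\ge2z$. By Lemma 2, $f_j(x)$ and $f_j(y)$ are at least $1/2$, so $w\ge1/(16\tau_j)$. Maximality of $j$ gives $\tau_j\le\max\{\tau,16z\}\le32(h+\tau)$. In both cases,

$$\frac1{512(h+\tau)}\le w\le\frac3h .$$

Let $\nu$ be the top eigenvalue of the PSD operator $\mathcal M=\mathcal W^{1/2}\mathcal N\mathcal W^{1/2}$. Since $\nu=\max_X\mathcal N[X]/\langle X,\mathcal W^{-1}X\rangle$, we obtain

$$\frac{\kappa_\tau}{512}\le\nu\le3\kappa .\tag{5}$$

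*Step 3: The measure $\mu$ approximates $\nu$.* The matrix $K$ is the Gram matrix of the vectors $\mathcal M^{(a-1)/2}\mathcal W^{1/2}A_i$. Therefore

$$\lambda_1(K)=\max_{\|Z\|_F=1}\sum_i\langle A_i,X\rangle^2,\qquad\text{where }X=\mathcal W^{1/2}\mathcal M^{(a-1)/2}Z .$$

Set $C_i=A_i^{1/2}XA_i^{1/2}$. Then $\langle A_i,X\rangle=\operatorname{tr}C_i$, and

$$\sum_i\operatorname{tr}C_i^2=\mathcal N[X]=\langle Z,\mathcal M^aZ\rangle .$$

Each $C_i$ has rank at most $r$, so $(\operatorname{tr}C_i)^2\le r\operatorname{tr}C_i^2$. This proves $\lambda_1(K)\le r\nu^a$.

Conversely, $\mathcal W\mathcal N$ preserves the PSD cone and is similar to $\mathcal M$. By Fact 1, it has a PSD eigenvector $X_0$ with eigenvalue $\nu$. Take $Z$ to be $\mathcal W^{-1/2}X_0$, normalized. Then $\mathcal MZ=\nu Z$, and $X$ is a positive multiple of $X_0$. Each $C_i$ is now PSD, so $(\operatorname{tr}C_i)^2\ge\operatorname{tr}C_i^2$. This proves $\lambda_1(K)\ge\nu^a$.

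Since $r^{1/a}\le2$, we have $\nu\le\mu\le2\nu$. Together with (5), this gives

$$\mu\le6\kappa,\qquad\kappa_\tau\le512\mu .$$

*Step 4: Conclusion.* The bound $\mu\le6\kappa$, with (2) and (3), shows that $\hat\Phi\le\Phi$. For the other direction, (2) and Lemma 3 give

$$\Phi\lesssim\lambda+q\mu+\sqrt{q\tau\cdot q\mu}\lesssim\hat\Phi+\sqrt{q\tau\,\hat\Phi}.$$

By the definitions of $\tau$ and $\hat\Phi$,

$$q\tau\le\frac nB\min\left\{\frac1{p^2},\frac{rB}{p^3}\right\}\hat\Phi\le\frac{2n}{p^2(B+p/r)}\,\hat\Phi .$$

Substituting this bound completes the proof. ∎

**Proof of Theorem 3**

When $k<s(\ell+1)$, Lemma 1 gives a $k$-equivalent pair with ratio at least

$$\frac1{58}\sqrt{\frac{n}{\ell^2(B+g)}} .\tag{6}$$

If its hypothesis $n\ge4(B+g)$ fails, then (6) is less than one, and two identical instances achieve the bound.

For any $\rho\ge1$, there is an admissible partition with $g\le N(\ell+1)/\rho+2$. Indeed, separate the edges $(c,j)$ by the parity of $j$, and split each class into as few groups of size at most $\rho$ as possible. It remains to choose the parameters.

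First take $s=N=b=1$ and $\ell=k$. With $\rho=1$, we have $g=k+1$, rank one and dimension $2k+2$. This proves (i). With $\rho=r$, we have $g\le(k+1)/r+2$. This proves the second bound in (iii).

Next take

$$s=\min\left\{k,\ 1+\left\lfloor\tfrac1{10}\log_2r\right\rfloor\right\},\qquad\ell=\lceil k/s\rceil,$$

and use the pair from Lemma 4. Then $b\le\sqrt r$ and $N(\ell+1)\le10s(k/s+2)\le30k$. Either $s=k$ or $s\ge\log_2(2r)/11$, so $\ell\le12m$.

With $\rho=1$, we have $g\le30k$, which proves (ii). With $\rho=\lfloor\sqrt r\rfloor$, the rank is at most $r$ and $g\le60k/\sqrt r+2$. This proves the first bound in (iii). ∎

**Proof of Theorem 4**

Put $\theta=\sqrt{(B+1)/n}$.

*Part (i).* Let $M=\max_i\|A_i\|_2$, so that $\Psi=\lambda+qM$. This has order one by Definition 2, and (2) gives $\Phi\le\Psi$. The case $q=0$ is immediate, so assume $q>0$.

Apply (4) to a top eigenvector of a sample with norm $M$. By Cauchy–Schwarz, the other samples contribute at least $(h-M)^2/n$ to the sum of squares. Hence

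$$\Phi\ge h\left(1+\frac qn\right)+\frac{qM^2}h-\frac{2qM}n\ge2qM\left(\sqrt{\frac1q+\frac1n}-\frac1n\right)\ge2qM\left(\theta-\frac1n\right).$$

Since $\theta\ge2/n$ and $\Phi\ge\lambda$,

$$\frac\Psi\Phi\le1+\frac1{2(\theta-1/n)}\le1+\frac1{2\theta}+\frac1{n\theta^2}\le\frac1{2\theta}+\frac32 .$$

*Part (ii).* The upper bound follows from (i), because $\theta\to0$. For the lower bound, let $n_1=\lceil\theta n\rceil$ and $N=n-1-n_1$. Then $N\sim n$, and $k<N$ for large $n$.

Let $f$ be a function on $\{0,1\}^N$ that depends on at most $k$ coordinates. Expanding $f$ as a multilinear polynomial in the variables $1-y_c$ gives

$$f(0)=\sum_{|T|\le k}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}f(\mathbf 1-\mathbf 1_U)=\sum_{|y|\ge N-k}\gamma_yf(y),$$

where the integers $\gamma_y$ do not depend on $f$. Let the multiset $Y$ contain $\max\{\gamma_y,0\}$ copies of each $y$. Let $Y'$ contain $\max\{-\gamma_y,0\}$ copies of each $y$, together with one copy of $0$. By the identity, $Y$ and $Y'$ have the same size and the same projection onto any $k$ coordinates.

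Let $D_c^Y=\operatorname{diag}(y_c:y\in Y)$, and define $\mathbf H$ by

$$A_1=\theta I\oplus0,\qquad A_{1+c}=\frac{D_c^Y\oplus D_c^{Y'}}N\quad(c\in[N]),\qquad A_i=0\oplus\frac{\theta I}{n_1}\quad(i>N+1).$$

Define $\mathbf H'$ by exchanging $Y$ and $Y'$ in these formulas and then swapping the two blocks. Then $H=H'$. Any $k$ samples involve at most $k$ indices $c$, so a permutation of coordinates matches them across the two instances. Thus the instances are strongly $k$-equivalent.

For a diagonal instance, both quadratic forms in (1) are diagonal in the entries of $X$. In the denominator, the coefficient of $X_{uv}^2$ is the average of those of $X_{uu}^2$ and $X_{vv}^2$. In the numerator, it is at most that average. Hence $\Phi$ is the maximum of the right side of (4) over coordinate vectors.

In the first block of $\mathbf H$, every coordinate has $1-k/N\le h\le1+\theta$, and the sum of squares in (4) is at most $\theta^2+h/N$. In the second block, $h\le1+\theta$ and the sum of squares is at most $h/N$. Therefore

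$$\Phi(\mathbf H)\le1+\theta+\frac qN+\frac{q\theta^2}{1-k/N}\le(2+o(1))\frac{B+1}B .$$

In $\mathbf H'$, only sample 1 acts on the coordinate indexed by $0\in Y'$. Thus $\Phi(\mathbf H')\ge(1+q)\theta=n\theta/B$, and the ratio is at least $(1-o(1))/(2\theta)$, as required.

That coordinate is multiplied by $1-\eta n\theta/B$ whenever sample 1 is drawn, and is otherwise unchanged. If it starts at a nonzero value, it diverges almost surely for $\eta>2B/(n\theta)$. ∎

**Proof of Lemma 1**

*Step 1: Signed cycles.* Take the standard basis $e_0$, $e_{c,j}$ of $\mathbb R^{1+N\ell}$, where $c\in[N]$ and $j\in[\ell]$. Let $\alpha=(N\ell)^{-1/2}$. For $y\in\{0,1\}^N$, assign a vector to each edge:

$$\varphi^y_{c,0}=e_{c,1}-\alpha e_0,\qquad\varphi^y_{c,j}=e_{c,j+1}-e_{c,j}\quad(1\le j<\ell),\qquad\varphi^y_{c,\ell}=(-1)^{y_c}\alpha e_0-e_{c,\ell}.$$

Let $L_y=\sum_{c,j}\varphi_{c,j}^y(\varphi_{c,j}^y)^T$. Each $e_{c,j}$ occurs in two edges, and $\alpha e_0$ occurs in $2N$ edges. The inequality $(x\pm x')^2\le2x^2+2x'^2$ therefore gives $L_y\preceq4I$.

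Around a cycle, $\sum_j\varphi_{c,j}^y=-2\alpha y_ce_0$. By Cauchy–Schwarz,

$$L_y\succeq\frac{4\alpha^2|y|}{\ell+1}e_0e_0^T\succeq\frac{e_0e_0^T}{5\ell^2}\qquad\text{for every }y\in Y.\tag{7}$$

In contrast, the unit vector $u=(e_0+\alpha\sum_{c,j}e_{c,j})/\sqrt2$ satisfies

$$L_0u=0,\qquad(e_0^Tu)^2=\frac12 .\tag{8}$$

For $Z\in\{Y,Y'\}$ and an edge $e$, define

$$\Pi=\bigoplus_{y\in Z}e_0e_0^T,\qquad E_e^Z=\bigoplus_{y\in Z}\varphi_e^y(\varphi_e^y)^T,\qquad L^Z=\sum_eE_e^Z .$$

For a group $G$ of the partition, let $L_G^Z=\sum_{e\in G}E_e^Z$. It has rank at most $b\rho$ and norm at most 4.

*Step 2: Local indistinguishability.* Suppose a set $\mathcal E$ of edges contains fewer than $s$ whole cycles. We claim that one orthogonal conjugation fixes $\Pi$ and maps $E_e^Y$ to $E_e^{Y'}$ for every $e\in\mathcal E$.

Since the pair is $s$-matched, there is a bijection $y\mapsto y'$ from $Y$ to $Y'$ that preserves the coordinates of those whole cycles. Fix $y$. For each $c$ with $y_c\ne y_c'$, choose an edge $(c,j)\notin\mathcal E$ and reverse the signs of $e_{c,j+1},\dots,e_{c,\ell}$. This fixes $e_0$ and sends $\varphi_e^y$ to $\pm\varphi_e^{y'}$ for every $e\in\mathcal E$. Combining these sign changes with the bijection proves the claim.

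*Step 3: The instances.* Let

$$M=\frac1\ell\sqrt{\frac{B+g}n}\le1,\qquad A_1=M\Pi\oplus0 .$$

Consider the $2g+1$ matrices

$$L_G^Y\oplus0,\qquad0\oplus L_G^{Y'},\qquad0\oplus M\Pi,$$

where $G$ ranges over the groups. Assign the other $n-1$ samples to these matrices as evenly as possible. Divide each matrix equally among its samples to define the remaining $A_i$.

Each matrix receives at least $n_0=\lfloor(n-1)/(2g+1)\rfloor\ge1$ samples. Moreover, $n\le(n_0+1)(2g+1)\le6gn_0$. Hence

$$\|A_i\|_2\le\frac{4}{n_0}\le\frac{24g}n\qquad\text{for }i\ge2.\tag{9}$$

Define $\mathbf H'$ by exchanging $Y$ and $Y'$, keeping the same assignment of samples, and then conjugating by the swap of the two blocks. Both instances have the stated dimension and rank, and

$$H=H'=(L^Y+M\Pi)\oplus(L^{Y'}+M\Pi)\preceq5I .$$

*Step 4: Proof of (i).* The final swap is a common orthogonal conjugation, so we may ignore it when comparing spectra, traces and subfamilies.

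No group contains a whole cycle, so Step 2 shows that $A_i$ and $A_i'$ have the same eigenvalues. The trace of a product of at most $k$ samples is zero if the samples lie in different blocks. Otherwise, it expands into traces of products of at most $k$ matrices $\Pi$ and $E_e^Z$, with the same coefficients in both instances. When $k<s(\ell+1)$, the edges in each such product contain fewer than $s$ whole cycles. By Step 2, the traces agree.

If $\rho=1$, any $k$ samples involve at most $k$ edges. Applying Step 2 in each block gives strong $k$-equivalence.

*Step 5: Proof of (ii).* By (7), $\Pi\oplus0\preceq5\ell^2H$. For the instance $\mathbf H$, this gives

$$\operatorname{tr}(XA_1XA_1)\le M^2\operatorname{tr}\big(X(\Pi\oplus0)X\big)\le5\ell^2M^2\,\mathcal D[X].$$

By (9), the other samples contribute at most $(24g/n)\mathcal D[X]$ to $\mathcal N[X]$. Now (2) yields

$$\Phi(\mathbf H)\le5+\frac nB\left(5\ell^2M^2+\frac{24g}n\right)=10+\frac{29g}B\le\frac{29(B+g)}B .$$

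In $\mathbf H'$, sample 1 lies in the block indexed by $Y'$. Place the vector $u$ from (8) in the summand $y=0$ of that block. Then $u^TA_1'u=M/2$, and $u^TA_i'u=0$ for all $i\ge2$. By (4),

$$\Phi(\mathbf H')\ge\frac{(1+q)M}2=\frac{nM}{2B}=\Phi_0 .$$

*Step 6: Proof of (iii).* Let $\varepsilon_t=-1$ if $1\in\mathcal S_t$, and $\varepsilon_t=1$ otherwise. For $\mathbf H'$, the symmetric matrix $\bar J=\mathbb E[\varepsilon_t\hat J_t]$ satisfies

$$u^T\bar Ju=\left(1-\frac Bn\right)+\frac Bn\left(\frac{\eta nM}{2B}-1\right)=1+\frac Bn(\eta\Phi_0-2)>1 .$$

By Jensen's inequality and independence,

$$\mathbb E\|\hat J_t\cdots\hat J_1\|_2\ge\big\|\mathbb E[\varepsilon_t\hat J_t\cdots\varepsilon_1\hat J_1]\big\|_2=\|\bar J\|_2^t\longrightarrow\infty .\qquad∎$$

## Appendix B: Results of Dexter et al. (2024) and Mulayoff & Michaeli (2024)

Dexter et al. define $\sigma=\lambda_1(S)/\max_i\lambda_1(H_i)$. The proof of their Theorem 1 shows that the dynamics of Definition 1 diverge in mean square if

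$$\eta\lambda_1(H)>\min\{2,\ \sigma/\sqrt q\}.$$

Their Theorem 2 constructs, for each $\sigma\in[n]$, an instance with that coherence whose second moment stays bounded when $\eta\lambda_1(H)<2\sigma/(\sigma+q)$.

Mulayoff & Michaeli draw batches of exactly $B$ distinct samples. With $\pi=q/(n-1)\in[0,1]$, their exact threshold is $2/\tilde\Phi$, where in our notation

$$\tilde\Phi=\max_{X=X^T\ne0}\frac{(1-\pi)\operatorname{tr}(XHXH)+\pi n\,\mathcal N[X]}{\mathcal D[X]}\ge\lambda_1(H).$$

Their Frobenius-norm condition is the choice $X=I$. Since $q\le\pi n\le2q$, we have

$$\max\{\lambda,q\kappa\}\le\tilde\Phi\le\lambda+2q\kappa .$$

Comparing with (2) gives $\tilde\Phi\asymp\Phi$. Theorem 1 therefore also holds for sampling without replacement.
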